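# Sub-pixel change detection with an unknown point spread function: limits set by discrepancy

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how small a change can be located by comparing one coarse image with a finer label map when the point spread function (PSF) is unknown. The PSF is any nonnegative kernel on a given window, and may have more coefficients than there are coarse pixels. Changes hit independently drawn pixels, each sign with probability at most a constant smaller than 1/2. For every label map, without noise and for the least favorable set of missing pixels, the minimax total error on the change amplitudes is the hereditary discrepancy of the map, up to logarithmic factors and the number of labels. A parameter-free linear program attains this bound. In two cases the error per pixel is found up to constants, for $n$ pixels, noise level $\sigma$ and a resolution ratio $N$ at least a large multiple of $n$. It is $\sigma+n^{-3/4}$ along one uniformly curved boundary, even if the PSF is known to be within 1% of the block average. It is $\sigma+\sqrt{\log(N/n)/n}$ for the worst two-label map, when $N\le 2^n$.**

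***Index Terms*—change detection, sub-pixel, mixture model, point spread function, discrepancy, minimax lower bound**

## I. INTRODUCTION

Satellites that revisit a site often have pixels larger than the objects they monitor. Robin, Moisan and Le Hégarat-Mascle [1] detect changes inside such pixels by testing a coarse resolution (CR) image against a high resolution (HR) label map. They report the detection of changes covering 25% of a pixel. Their residual error assumes that a CR value is the block average of the scene, and their conclusion leaves open the effect of departures from this hypothesis.

Such departures matter: a relative error $\rho$ on the PSF can leave a residual of order $\rho$ in an unchanged, noiseless image of any size (Section II). Estimating the PSF looks difficult too. In the simulations of [1] there are 256 CR pixels, a PSF confined to one of them has 256 coefficients, and most of the pixels may have changed.

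In the literature, the effect of the PSF on land-cover fractions has been assessed and corrected for given sensor models [2], [3]. Blur has been included in change detection across resolutions [4], and estimated from an HR/CR pair by regularized least squares [5]. For regression with outliers, $\ell^1$ minimization recovers the parameters when the design is well spread and the observations outnumber the unknowns [6]–[8]. Neither condition holds here. We know of no earlier upper or lower bound on the size of the changes that can be located when the PSF is unknown.

We show that the PSF does not have to be identified, and that the price of ignoring it is a combinatorial invariant of the label map, its hereditary discrepancy. The table gives the minimax error per pixel, which is also the amplitude above which most changes can be located. It assumes randomly located changes (Hypothesis 2.1), noise level $\sigma$, two labels, and a PSF supported by one CR pixel.

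| Label map on $n$ CR pixels | Error per pixel |
|---|---|
| one straight boundary | $O(\sigma+n^{-1}\log^3 n)$ |
| one uniformly curved boundary, $N\ge Cn$, $n$ large | $\Theta(\sigma+n^{-3/4})$ |
| worst map, $Cn\le N\le 2^n$ | $\Theta(\sigma+\sqrt{\log(N/n)/n})$ |

A single linear program achieves the three rows, and the last two cannot be improved by any method.

Several ideas are borrowed. Discrepancy is known to govern the error of private range counting [9], which is the closest analogue of our result. It bounds the size of shattered cubes [10, Lemma 6.5]. Lemma A.1 is the disambiguation argument of [11]. The exponent for curves comes from the $n^{1/4}$ discrepancy of half-planes [12], [13], and our eigenvalue estimate is in the spirit of [14]. Lemma 4.1 is an Assouad-type argument with the classical $\cos^2$ prior. The new parts are the two-sided link between change detection and discrepancy, an eigenvalue bound for the pixels of a given curve, and the resulting rates.

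Section II sets up the model, and Section III analyzes the linear program. Section IV proves the lower bounds. Section V discusses their scope. The longer proofs are in the appendices.

## II. RESIDUAL ERROR WITHOUT BLOCK AVERAGING

The HR grid is $\mathbb Z^2$. The CR pixel $y\in\mathbb Z^2$ covers the block $qy+Q$, where $Q=\{0,\dots,q-1\}^2$, so the resolution ratio is $N=q^2$. A known map $\ell$ gives each HR pixel a label in $\{1,\dots,L\}$, with $L\ge2$. Let $Y$ be the set of the $n$ valid CR pixels.

A PSF is a probability vector $h$ on a known window $W\supset Q$ of $K$ offsets. For $x\in W$ and a label $l$, define the *pattern* $a_{x,l}\in\{0,1\}^Y$ by
$$a_{x,l}(y)=\mathbf 1\{\ell(qy+x)=l\}.$$
With class means $\mu\in[0,1]^L$, the unchanged image and the observed image are
$$u=\sum_{x,l}h_x\,\mu_l\,a_{x,l},\qquad v=u+e+b. \tag{1}$$
Here $e$ is the effect of the changes and $b$ is noise. Both $h$ and $\mu$ are fixed and unknown. The model of [1] is the case where $h$ is uniform on $Q$. A new object of unit contrast that receives a share $f$ of the PSF gives $|e_y|=f$, so amplitudes can be read as fractions of a pixel.

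*Hypothesis 2.1:* Fix $\beta\in(0,1/4]$ and $\sigma\ge0$. There are random sets $J_+\supset\{e>0\}$ and $J_-\supset\{e<0\}$. For each of the two signs, the events $\{y\in J_\pm\}$, $y\in Y$, are independent and have probability at most $1/2-\beta$. Moreover $\mathbb E\|b\|_1\le\sigma n$.

Nothing else is required of the amplitudes or of the noise. This covers a random minority of arbitrary changes ($J_+=J_-$). It also covers random changes with independent fair signs in any proportion up to $1-2\beta$.

We measure performance by the minimax total error
$$\mathcal R(Y,\sigma)=\inf_{\hat e}\ \sup\ \mathbb E\|\hat e-e\|_1 .$$
The estimator $\hat e$ sees $v$ on $Y$, and the supremum is over $h$, $\mu$ and the laws allowed by Hypothesis 2.1. If all changes have amplitude at least $f$, then thresholding $|\hat e|$ at $f/2$ misclassifies at most
$$2\|\hat e-e\|_1/f \tag{2}$$
pixels.

The block-average residual does not decrease with $n$. Let $q$ and $n$ be even. Put label 2 on the left half of $n/2$ CR pixels and on the right half of the others, with label 1 elsewhere. Take $\mu=(0,1)$, and let $Nh$ equal $1+\rho$ on the left half of $Q$ and $1-\rho$ on the right half. Then $u_y=(1\pm\rho)/2$. All label proportions are $1/2$, so the model of [1] fits a constant and leaves a mean absolute residual of at least $\rho/2$.

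Below, $c$ and $C$ denote positive constants that may change from line to line.

## III. BLIND CHANGE DETECTION MODEL

### A. Definition of the estimator

Setting $X_{x,l}=h_x\mu_l$ shows that every unchanged image belongs to the polytope
$$\mathcal U=\Big\{\sum_{x,l}X_{x,l}\,a_{x,l}\ :\ 0\le X_{x,l}\le h_x\text{ for some PSF }h\Big\}\subset[0,1]^Y .$$
We take
$$\hat u\in\arg\min_{w\in\mathcal U}\|v-w\|_1,\qquad \hat e=v-\hat u. \tag{3}$$
This is a linear program with $K(L+1)+n$ variables. It uses neither $\beta$ nor $\sigma$.

*Definition 3.1 (Discrepancy of a label map):* For $Z\subset Y$, set
$$\operatorname{disc}(Z)=\min_{\chi\in\{-1,1\}^Z}\ \max_{x,l}\Big|\sum_{y\in Z}\chi_y\,a_{x,l}(y)\Big|.$$
Let $H(k)$ be the maximum of $\operatorname{disc}(Z)$ over $|Z|\le k$. The *hereditary discrepancy* is $H=H(n)$.

*Theorem 3.1:* For every label map, under Hypothesis 2.1, the estimator (3) satisfies
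$$\mathbb E\|\hat e-e\|_1\le\frac{3\sigma n}{\beta}+\frac{CL}{\beta^3}\sum_{0\le j\le\log_2 n}(j+1)^2\,H(n2^{-j}), \tag{4}$$
where $C$ is absolute. In particular, the last term is at most $CL\beta^{-3}H\log^3(2n)$.

The proof is in Appendix A. In the example of Section II, $H=1$, so the error per pixel is $O(\sigma+n^{-1}\log^3n)$.

### B. Dependence on the geometry

Call the map $\Gamma$-*regular* if, on every nonempty $Z\subset Y$, the patterns have at most $\Gamma|Z|^2$ distinct restrictions. This holds with $\Gamma$ independent of $N$ when, in each window, every label region is described by a bounded number of polynomial inequalities of bounded degree. Indeed, $O(k)$ such polynomials in two variables have $O(k^2)$ sign patterns [15].

*Corollary 3.1:* Up to a factor depending on $L$ and $\beta$, the error per pixel of (3) is at most

1. $\sigma+C_\Gamma\,n^{-3/4}$ for a $\Gamma$-regular map;
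2. $\sigma+\sqrt{\log(3KL/n)/n}$ for any map, if $KL\ge n$.

*Proof —* A set system with at most $\Gamma k^2$ traces on any $k$ points has discrepancy at most $C_\Gamma k^{1/4}$ on $k$ points [13]. A system of $m$ sets on $k\le m$ points has discrepancy at most $C\sqrt{k\log(3m/k)}$ [16]. Insert these bounds in (4), with $m=KL$. Each sum is at most a constant times its first term. □

## IV. THEORETICAL LIMITS

### A. A spectral lower bound

All our lower bounds use the following changes.

*Definition 4.1 (Changes of size $f$):* Let $e_y=fJ_y(2+\zeta_y)$, where $J_y$ is Bernoulli$(1/4)$, $\zeta_y$ has density $\cos^2(\pi t/2)$ on $[-1,1]$, and all these variables are independent.

These changes satisfy Hypothesis 2.1 and have amplitudes in $[f,3f]$. A detector that ignores the image and reports no change makes $n/4$ errors on average.

*Lemma 4.1:* Let $B$ be an $n\times M$ matrix such that $u_0+B\theta$ is an unchanged image for every $\theta\in[-1,1]^M$. Add changes of size $f$ and independent white Gaussian noise of variance $\sigma^2\ge0$. Set
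$$\tau=\frac1n\operatorname{tr}\Big(I+\frac{BB^T+\sigma^2I}{f^2}\Big)^{-1}.$$
Then, for every detector, there is a $\theta$ under which it misclassifies on average at least $\frac n4(1-11\sqrt\tau)$ pixels. If $\tau\le1/500$, then $\mathcal R(Y,\sigma)\ge nf/16$.

The proof is in Appendix B. Taking $B=0$ and $f=\sigma/23$ gives, for every map,
$$\mathcal R(Y,\sigma)\ge\max\{\sigma n/368,\ \mathcal R(Y,0)\}. \tag{5}$$
It remains to study the noiseless case.

### B. Arbitrary label maps with missing data

Satellite images often have missing pixels [1, Section VI]. Once these are allowed, discrepancy is the right invariant for every map.

*Theorem 4.1:* There are absolute constants $c,C$ such that, for every label map,
$$\frac{c\,H}{L\sqrt{\log(2KL)\log(2n)}}\ \le\ \max_{Z\subset Y}\mathcal R(Z,0)\ \le\ \frac{CL}{\beta^3}\,H\log^3(2n).$$

*Proof —* The upper bound is Theorem 3.1 applied to $Z$.

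For the lower bound, consider the square matrices $A=(a_{x_j,l}(y))_{y\in Z,\,j\le k}$ built from one label $l$, from $k$ distinct offsets and from a set $Z$ of $k$ pixels. Let $\Lambda\ge1$ be the largest value of $|\det A|^{1/k}$, over all $k$ as well.

Hereditary discrepancy is at most $C\sqrt{\log(2KL)\log(2n)}$ times the largest $|\det|^{1/k}$ of a $k\times k$ submatrix of the matrix of all patterns [17, Corollary 1.2]. Laplace expansion by labels writes such a determinant as a sum of at most $L^k$ terms, each at most $\Lambda^k$ in modulus. Hence
$$H\le CL\Lambda\sqrt{\log(2KL)\log(2n)} .$$

Let $A$ attain $\Lambda$, with singular values $s_1\ge\dots\ge s_k$. For $1\le r\le k$, the product $(s_1\cdots s_{k-r})^2$ is at most the sum of the squared minors of order $k-r$. By maximality of $\Lambda$, this sum is at most $\binom kr^2\Lambda^{2(k-r)}$. Since $s_1\cdots s_k=\Lambda^k$ and $\binom kr\le(3k/r)^r$, we obtain
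$$s_{k-r+1}\ge(s_{k-r+1}\cdots s_k)^{1/r}\ge\frac{r\Lambda}{3k}.$$

For $\theta\in[-1,1]^k$, we can choose $h$ and $\mu$ such that $h_{x_j}\mu_l=(1+\theta_j)/(2k)$ and all other products vanish. Thus Lemma 4.1 applies on $Z$ with $B=A/(2k)$, and
$$\tau\le\frac1k\sum_{r\ge1}\Big(1+\Big(\frac{r\Lambda}{6k^2f}\Big)^2\Big)^{-1}\le\frac{3\pi kf}{\Lambda}.$$
The choice $f=\Lambda/(5000k)$ gives $\mathcal R(Z,0)\ge\Lambda/80000$. □

### C. Impact of one curved boundary

We now remove the logarithms and the missing pixels for a simple scene. Take $W=Q$ and measure lengths in CR pixels. Fix $\kappa\in(0,1)$, an integer $R$, and $\Phi\in C^2[0,R]$ with
$$\kappa\le\Phi'\le1,\qquad \frac\kappa R\le\Phi''\le\frac1{\kappa R}. \tag{6}$$
An HR pixel has label 2 if its center lies on or below the graph of $\Phi$, and label 1 otherwise. A suitable arc of a large circular field is an example.

For $y=(i,j)$ with $0\le i<R$, set $\Phi_y(t)=\Phi(i+t)-j$ on $[0,1]$. Let $Y$ be the set of *crossed* pixels, those for which $\Phi_y$ takes a value in $(0,1)$. Each column has one or two of them, so $R\le n\le2R$.

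*Proposition 4.1:* For every $\eta\in(0,1)$ there are $c,C>0$, depending only on $\kappa$ and $\eta$, with the following property. If $R\ge C$, $N\ge CR$ and $0<\rho\le1$, there are $u_0$ and $B$ such that:

1. for each $\theta\in[-1,1]^M$, $u_0+B\theta$ is the image of $\mu=(0,1)$ under a PSF with $\max_x|Nh_x-1|\le\rho$;
2. $BB^T$ has at most $10\eta n+1$ eigenvalues below $c^2\rho^2R^{-3/2}$.

The proof is in Appendix C.

*Theorem 4.2:* Assume (6), and let $\varepsilon\in(0,1)$. There are $c,C>0$, depending only on $\kappa$ and $\varepsilon$, such that the following hold for $R\ge C$ and $N\ge CR$.

1. Let $0<\rho\le1$, and consider noiseless changes of size $f\le c\rho\,n^{-3/4}$. Every detector misclassifies on average at least $(1-\varepsilon)n/4$ crossed pixels under some PSF with $\max_x|Nh_x-1|\le\rho$. This remains true if it knows that $\mu=(0,1)$ and sees all the other pixels.
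2. For all $\sigma\ge0$, $\mathcal R(Y,\sigma)/n$ is of order $\sigma+n^{-3/4}$, with constants depending on $\kappa$ and $\beta$. The estimator (3) attains this order.

*Proof —* Proposition 4.1 and $n\ge R$ give
$$\tau\le10\eta+\frac1n+C_{\kappa,\eta}\frac{f^2n^{3/2}}{\rho^2}.$$
Choose $\eta$, and then $c$ and $C$, so that $11\sqrt\tau\le\varepsilon$ and $\tau\le1/500$. A pixel that is not crossed has $u_y\in\{0,1\}$ regardless of $h$, and its change is independent of the others, so it carries no information. Lemma 4.1 proves the first statement. Together with (5), it also proves the lower bound in the second.

For the upper bound, the difference of two functions $\Phi_y$ is strictly monotone or a nonzero constant, so any two graphs meet at most once. For fixed $t$, a set of $k$ graphs gives at most $k+1$ subsets $\{y:\Phi_y(t)\ge t'\}$. As $t$ increases, each meeting of two graphs creates at most one more. Each label therefore has at most $1+k+\binom k2$ restricted patterns. The map is 4-regular, and Corollary 3.1 applies. □

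Thus knowing the PSF to within 1% improves only the constant, compared with not knowing it at all.

Curvature is essential. If $\Phi$ is affine, the patterns of each label are nested, and alternating signs show that $H=1$. The noiseless error per pixel is then $O(n^{-1}\log^3n)$. Yet the curve (6) departs from a straight segment by only $O(1/R)$ within each pixel.

### D. Impact of the resolution ratio

The bound of Theorem 4.2 does not grow with $N$. For unrestricted maps it does.

*Theorem 4.3:* Let $W=Q$, $L=2$ and $Cn\le N\le2^n$, where $C$ is a large absolute constant. The maximum of $\mathcal R(Y,\sigma)/n$ over all label maps is of order
$$\sigma+\sqrt{\log(N/n)/n},$$
with constants depending only on $\beta$. The estimator (3) attains this order.

*Proof —* The upper bound is Corollary 3.1.

For the lower bound, let $m=\lfloor N/2\rfloor$. By [18, Theorem 4.2], when $Cn\le m\le2^n$ there are $\xi_1,\dots,\xi_m\in\{-1,1\}^n$ such that the convex hull of the $\pm\xi_j$ contains
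$$\{w:\ \|w\|_\infty\le c,\ \|w\|_2\le c\sqrt{\log(m/n)}\}.$$
This set contains the cube $[-r,r]^n$ with $r=c\sqrt{\log(m/n)/n}$.

The blocks are disjoint, so we may choose the map so that the vectors $(1\pm\xi_j)/2$ all occur among the patterns $a_{x,2}$. With $\mu=(0,1)$, every point of $\frac12+\frac r2[-1,1]^n$ is then an unchanged image. Apply Lemma 4.1 with $B=\frac r2I$ and $f=r/46$, and use (5). □

## V. CONCLUSION

For randomly located changes, the block-average hypothesis of [1] can be dropped. One linear program handles every nonnegative PSF on a given window, and its error per pixel tends to the noise level on regular maps. The remaining error is governed by the discrepancy of the label map, and one curved boundary already forces the worst rate among regular maps.

The results concern a single date and a PSF shared by all pixels. Hypothesis 2.1 excludes spatially clustered changes and a majority of changes of one sign. The PSFs built in Appendix C oscillate at a scale of $n^{-1/2}$ pixel, so a smoothness assumption may allow faster rates. We do not know how much of the logarithmic gap in Theorem 4.1 is necessary. No experiments were run, and the constants were not optimized.

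## APPENDIX A: THEOREM 3.1

A family of maps $Y\to\{0,1,*\}$ *shatters* $Z$ if it realizes every map $Z\to\{0,1\}$.

*Lemma A.1 (after [11]):* Suppose that a nonempty family $\mathcal F$ shatters no set of more than $k\le n$ pixels. Then there is a collection $\mathcal A$ of subsets of $Y$ such that each $F\in\mathcal F$ agrees with some $\mathbf 1_A$, $A\in\mathcal A$, wherever $F\ne*$. It satisfies $\log|\mathcal A|\le2k\log^2(3n/k)$, and $|\mathcal A|=1$ if $k=0$.

*Proof —* Let $s(\mathcal G)$ count the sets shattered by $\mathcal G$, including the empty set when $\mathcal G\neq\emptyset$. Let $\mathcal G_0$ and $\mathcal G_1$ be the subfamilies with value 0 and 1 at a pixel $y$. Then $s(\mathcal G)\ge s(\mathcal G_0)+s(\mathcal G_1)$. Indeed, the sets they shatter avoid $y$, and if both shatter $Z$, then $\mathcal G$ shatters $Z\cup\{y\}$.

Given $F$, scan the pixels in a fixed order, starting with $\mathcal G=\mathcal F$. At $y$, let $i$ maximize $s(\mathcal G_i)$, with $i=0$ in case of a tie. If $F(y)=1-i$, record $y$, output $1-i$ and replace $\mathcal G$ by $\mathcal G_{1-i}$. Otherwise output $i$.

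We always have $F\in\mathcal G$, and each record at least halves $s(\mathcal G)$. Hence there are at most $m=\lfloor\log_2\sum_{j\le k}\binom nj\rfloor$ records, and they determine the output. If $k=0$, then $m=0$. Otherwise $k\le m\le\min\{n,\,k\log_2(3n/k)\}$, and there are at most $(3n/m)^m\le(3n/k)^m$ outputs. □

*Proof of Theorem 3.1 —* Let $d=\hat u-u$, with positive and negative parts $d^\pm$. Optimality gives $\|e+b-d\|_1\le\|e+b\|_1$, and therefore
$$\|e-d\|_1-\|e\|_1\le2\|b\|_1 .$$
Set $\omega^\pm_y=2\cdot\mathbf 1\{y\in J_\pm\}-1$. If $d_y>0$, the difference $|e_y-d_y|-|e_y|$ equals $d_y$ when $y\notin J_+$, and is always at least $-d_y$. The case $d_y<0$ is symmetric. Hence
$$\beta\|d\|_1\le2\|b\|_1+\sum_\pm\sum_y d_y^\pm(\omega_y^\pm+\beta). \tag{7}$$
We treat the sign $+$, the other being identical. Write $\omega=\omega^+$. We bound the expectation of
$$S=\sup_g\sum_yg_y(\omega_y+\beta),$$
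where $g$ ranges over the deterministic family $\{(w-u)^+:w\in\mathcal U\}\subset[0,1]^Y$.

*Step 1: level sets.* Put $\alpha=\beta/3$ and $t_i=(1+\alpha)^{-i}$ for $i\ge0$. At level $i\ge1$, associate with $g$ the map equal to 1 where $g_y\ge t_{i-1}$, to 0 where $g_y\le t_i$, and to $*$ elsewhere. Let $k_i$ be the largest size of a set shattered by these maps, and let $\mathcal A_i$ be given by Lemma A.1.

Let $Z$ be shattered, with $|Z|=k_i$, and let $\chi$ attain $\operatorname{disc}(Z)$. Realizing the sign vectors $\chi$ and $-\chi$ gives $w,w'\in\mathcal U$ with
$$\chi_y(w_y-w'_y)\ge t_{i-1}-t_i=\alpha t_i\qquad(y\in Z).$$
The coefficients $X_{x,l}$ of a point of $\mathcal U$ sum to at most $L$. Summing over $Z$ therefore yields
$$\alpha\,t_i\,k_i\le2L\,H(k_i). \tag{8}$$

*Step 2: approximation.* For each $g$, choose matching sets $A_i\in\mathcal A_i$, and put
$$\tilde g=\sum_{i\ge1}(t_{i-1}-t_i)\mathbf 1_{A_i}.$$
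If $g_y=0$, then $\tilde g_y=0$. If $t_m<g_y\le t_{m-1}$, then $y\in A_i$ for $i>m$ and $y\notin A_i$ for $i<m$, so $\tilde g_y\in\{t_m,t_{m-1}\}$. In both cases $|g_y-\tilde g_y|\le\alpha\tilde g_y$.

Since $|\omega_y+\beta|\le3/2$, it follows that $g_y(\omega_y+\beta)\le\tilde g_yV_y$, where $V_y=\omega_y+3\beta/2$. The $V_y$ are independent, have mean at most $-\beta/2$, and lie in an interval of length 2. Hoeffding's lemma gives $\mathbb E\exp(\beta V_y)\le1$. By Jensen's inequality,
$$\mathbb E\max_{A\in\mathcal A_i}\sum_{y\in A}V_y\le\beta^{-1}\log|\mathcal A_i| .$$
Consequently,
$$\mathbb ES\le\beta^{-1}\sum_{i\ge1}(t_{i-1}-t_i)\log|\mathcal A_i|. \tag{9}$$

*Step 3: summation.* Levels with $k_i=0$ contribute nothing. Group the others according to the integer $j\in[0,\log_2n]$ for which $n2^{-j-1}<k_i\le n2^{-j}$. In group $j$, Lemma A.1 and (8) give
$$\log|\mathcal A_i|\le Cn2^{-j}(j+1)^2,\qquad t_i\le T_j:=\frac{4L\,2^jH(n2^{-j})}{\alpha n}.$$
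The weights $t_{i-1}-t_i$ of this group sum to at most $(1+\alpha)T_j$. So (9) gives
$$\mathbb ES\le CL\beta^{-2}\sum_j(j+1)^2H(n2^{-j}).$$
Now use (7) and $\|\hat e-e\|_1\le\|d\|_1+\|b\|_1$. □

## APPENDIX B: LEMMA 4.1

Give the coordinates of $\theta$ independent $\cos^2$ priors, and write $b=\sigma z$ with $z$ standard Gaussian. It is enough to bound the average error under this prior.

Let $p$ be the density of $\xi=(\theta,\zeta,z)$. It is a product, and the square root of each factor has a derivative of $L^2$ norm at most $\pi/2$. Squared Hellinger distances are subadditive over products. Hence, for every vector $w$, the total variation distance satisfies
$$\mathrm{TV}(\xi,\xi+w)\le\|\sqrt p-\sqrt{p(\cdot-w)}\|_2\le\tfrac\pi2\|w\|_2. \tag{10}$$

Set $G=(BB^T+\sigma^2I)/f^2$ and $D=\operatorname{diag}(J)$. Let $D_y$ be $D$ with its entry at $y$ replaced by 0. Fix $y$, and reveal all $J_{y'}$, $y'\ne y$, to the detector. Up to a known vector,
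$$v/f=E\xi+J_y(2+\zeta_y)\mathbf 1_y,\qquad E=[\,B/f,\ D_y,\ (\sigma/f)I\,].$$
Here $EE^T=G+D_y$, and $E\xi$ is independent of $(J_y,\zeta_y)$. Define
$$s_y=\min\{\|w\|_2^2:Ew=\mathbf 1_y\}=\lim_{\lambda\downarrow0}\big[(G+\lambda I+D_y)^{-1}\big]_{yy}.$$
If there is no solution, $s_y=\infty$ and $s_y/(1+s_y)$ means 1.

Let $\Delta_y$ be the total variation distance between the conditional laws of $v$ for $J_y=0$ and $J_y=1$. Since $2+\zeta_y\le3$, inequality (10) gives
$$\Delta_y^2\le\min\{1,25s_y\}\le\frac{26\,s_y}{1+s_y}.$$
The conditional probability of an error at $y$ is at least $(1-\Delta_y)/4$.

Write $G_\lambda=G+\lambda I$, and let $s_{y,\lambda}$ be the matrix entry whose limit is $s_y$. By the Sherman–Morrison formula and $D\preceq I$,
$$\sum_y\frac{J_y\,s_{y,\lambda}}{1+s_{y,\lambda}}=\operatorname{tr}D(G_\lambda+D)^{-1}=n-\operatorname{tr}G_\lambda(G_\lambda+D)^{-1}\le\operatorname{tr}(I+G_\lambda)^{-1}.$$
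Let $\lambda\downarrow0$ and take expectations. Since $J_y$ is independent of $s_y$,
$$\sum_y\mathbb E\frac{s_y}{1+s_y}\le4n\tau .$$
By Cauchy–Schwarz, $\sum_y\mathbb E\Delta_y\le n\sqrt{104\,\tau}\le11n\sqrt\tau$. This proves the first claim.

If $\tau\le1/500$, the mean number of errors is at least $n/8$, and (2) gives the second claim. □

## APPENDIX C: PROPOSITION 4.1

Constants here depend only on $\kappa$ and $\eta$. For $y\in Y$, let
$$S_y=\{(t,t')\in[0,1]^2:t'\le\Phi_y(t)\}.$$
We build test functions that are almost dual to the indicators of these sets, and then discretize.

*Step 1: a counting bound.* For an integer $1\le k<R$, let $\Delta_k(t)=\Phi(t+k)-\Phi(t)$ on $[0,R-k]$. By (6),
$$0<\Delta_k\le k,\qquad \Delta_k'\ge\frac{\kappa k}{R},\qquad|\Delta_k''|\le\frac1{\kappa R}. \tag{11}$$
For $0<\delta\le1$, let $E_k(\delta)$ be the set where $\Delta_k$ is within $\delta$ of an integer. It is a union of at most $3k$ intervals, each of length at most $2\delta R/(\kappa k)$. Therefore it contains at most
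$$C(\delta R+k) \tag{12}$$
integers, and meets at most that many intervals $[i,i+1]$.

*Step 2: few pixels are barely crossed.* Let $I_y$ be the interval of those $t\in[0,1]$ with $0\le\Phi_y(t)\le1$. For $\lambda\in(0,1/2)$, call $y\in Y$ *bad* if $|I_y|<\lambda$, and *good* otherwise.

Since $\Phi'\le1$, the interval of a bad pixel has one endpoint in $\{0,1\}$, and at its other endpoint $\Phi_y\in\{0,1\}$. So $\Phi$ is within $\lambda$ of an integer at one end of that column. Let $n_0$ count the integers of $[0,R]$ at which this happens. There are at most $4n_0$ bad pixels.

Split $[0,R]$ into at most $2/\lambda$ intervals of length at most $\lambda R$. By Cauchy–Schwarz, at least $\lambda n_0^2/2$ ordered pairs of these $n_0$ integers lie in a common interval. A pair $i<i+k$ of this kind has $k\le\lambda R$ and $i\in E_k(2\lambda)$. By (12),
$$\lambda n_0^2/2\le R+1+C_\kappa\lambda^2R^2 .$$
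Fix $\lambda$ small, and then take $R$ large. At most $\eta n$ pixels are bad.

*Step 3: test functions.* Fix a smooth $\Psi$ supported in $[-1,1]$ with $\Psi'(0)=1$. For good $y$, choose a smooth $\varphi_y\ge0$ of integral 1, supported in the middle third of $I_y$, with $|\varphi_y|,|\varphi_y'|\le C$. On its support, $\Phi_y\in[\kappa\lambda/3,\,1-\kappa\lambda/3]$. For $1/R\le\delta<\kappa\lambda/3$, set
$$g_y(t,t')=\varphi_y(t)\,\delta^{-1}\,\Psi''\big((t'-\Phi_y(t))/\delta\big).$$
For bad $y$, set $g_y=0$ and $\varphi_y=0$. Each $g_y$ is supported in the unit square, and $\|g_y\|_2^2\le C/\delta$. Integrating in $t'$ gives
$$P_{yy'}:=\langle g_y,\mathbf 1_{S_{y'}}\rangle=\int\varphi_y\,\Psi'(F/\delta)\,dt,\qquad F=\Phi_{y'}-\Phi_y .$$
Thus $P_{yy}=1$ for good $y$, and $P_{yy'}=0$ for distinct pixels of the same column.

Suppose now that the two columns are at distance $k\ge1$. Then $F$ is a translate of $\pm\Delta_k$ plus an integer. By (12), at most $C(\delta R+k)$ such pairs have $P_{yy'}\ne0$. We always have $|P_{yy'}|\le C$. Integration by parts also gives
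$$P_{yy'}=-\delta\int\Big(\frac{\varphi_y}{F'}\Big)'\,\Psi(F/\delta)\,dt .$$
By (11), $|(\varphi_y/F')'|\le CR/k$, and the integrand vanishes outside an interval of length $C\delta R/k$. Hence $|P_{yy'}|\le C(\delta R/k)^2$. It follows that
$$\sum_{y\ne y'}P_{yy'}^2\le C\sum_{k\le\delta R}\delta R+C\sum_{k>\delta R}k\Big(\frac{\delta R}k\Big)^4\le C\delta^2R^2 .$$
Take $\delta=c_0R^{-1/2}$ with $c_0$ small, which is allowed for $R$ large. Including the bad diagonal entries, we get the Hilbert–Schmidt bound $\|P-I\|_{HS}^2\le2\eta n$.

*Step 4: singular values.* We use the following fact three times: an operator with squared Hilbert–Schmidt norm at most $s$ has norm at most $\sqrt{s/r}$ on a subspace of codimension at most $r$.

Define $Tz=\sum_yz_y\mathbf 1_{S_y}$ and $(G\phi)_y=\langle g_y,\phi\rangle$. Then $P=GT$ and $\|G\|_{HS}^2\le Cn/\delta$. Apply the fact to $P-I$ with $r=8\eta n$, and to $G$ with $r=\eta n$. On a subspace of $\mathbb R^Y$ of codimension at most $9\eta n$,
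$$\tfrac12\|z\|_2\le\|Pz\|_2\le\sqrt{C/(\eta\delta)}\,\|Tz\|_2 .$$
On this subspace, therefore, $\|Tz\|_2\ge2c_1R^{-1/4}\|z\|_2$ for some $c_1>0$.

*Step 5: discretization.* Let $m=\lceil2\sqrt R/(\eta c_1^2)\rceil$, and cut the unit square into $m^2$ half-open square cells. For $N\ge CR$ we have $q\ge m$, so each cell contains at least $N/(4m^2)$ HR pixel centers. Let $\nu_p$ be the uniform law on the centers in cell $p$, and $\nu$ the uniform law on all $N$ centers.

Let $F_y$ be the function equal to $\nu_p(S_y)$ on cell $p$. It coincides with $\mathbf 1_{S_y}$ outside the at most $2m$ cells that meet the graph of $\Phi_y$. The operator $\tilde Tz=\sum_yz_yF_y$ therefore satisfies $\|\tilde T-T\|_{HS}^2\le2n/m$. Using the fact again with $r=\eta n$, we obtain
$$\|\tilde Tz\|_2\ge c_1R^{-1/4}\|z\|_2 \tag{13}$$
on a subspace of codimension at most $10\eta n$.

For $\theta\in[-1,1]^{m^2}$, define
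$$h=\nu+\frac{\rho}{5m^2}\sum_p\theta_p(\nu_p-\nu).$$
It has total mass 1, and $|Nh_x-1|\le\frac\rho{5m^2}(4m^2+m^2)=\rho$. So it is a PSF of the required kind. With $\mu=(0,1)$, its image is $u_0+B\theta$, where
$$u_0(y)=\nu(S_y),\qquad B_{yp}=\frac\rho{5m^2}\big(\nu_p(S_y)-\nu(S_y)\big).$$
If $z$ is orthogonal to $u_0$, then $\|B^Tz\|_2=\frac\rho{5m}\|\tilde Tz\|_2$. By (13) and $m\le C\sqrt R$,
$$\|B^Tz\|_2\ge c\rho R^{-3/4}\|z\|_2$$
on a subspace of codimension at most $10\eta n+1$. The min–max principle completes the proof. □
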